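\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\s}{\bm{s}}
\newcommand{\g}{\bm{g}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bI}{\bar{\bm{I}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hth}{\hat{\bm{\theta}}}

\title{A Short Convergence Proof for the Stochastic Bilevel Algorithm\\ of Sparse Sensor Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Liu, Hwang, Phan, Klein, Liu and Yeo for their stochastic bilevel sensor allocation algorithm. The usual argument inserts the noisy step into a quadratic upper bound on the objective, and must then control a cross term and a second moment. Here the quadratic bound is applied to the exact gradient step, and the noisy step is reached from it by Lipschitz continuity. Neither term appears, and one telescoping sum settles both stepsize rules. The one remaining estimate, on the mean error of the hypergradient, is proved from two algebraic identities. The proof needs no additional assumption, improves the form of the constant-stepsize bound, and extends to the projected iteration. Examples show that one constant and one limit in the original have to be corrected.
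\end{abstract}

\section{INTRODUCTION}

\subsection{An Overview}

Sensors that monitor leaking emission sources should be placed so that the emission rates can be recovered accurately. Liu et al.\ \cite{source} model this task as a bilevel problem, in which the sensor locations $\s$ minimize the mean squared error $\Psi(\s)$ of a non-negative elastic net estimator. Their SGD-based bilevel approximation (SBA) algorithm moves $\s_m$ against an approximate gradient $\g_m$. This direction is computed from $\tilde N$ sampled inverse problems, each solved to accuracy $\delta$.

Let $L$ be a Lipschitz constant of $\nabla\Psi$ and let $G$ be a bound on its norm; these are $\mathcal L_{\nabla\Psi}$ and $\mathcal C_{\nabla\Psi}$ in \cite{source}. With the constants described in Section \ref{s:conv}, put
\begin{equation}\label{e:err}
\err=\mathcal L_\Psi\delta+\mathcal L_D\,\sigma\sqrt{n_{cov}/\tilde N}.
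\end{equation}
The main theorem of \cite{source}, its Theorem 1, makes two assertions.

(i) \textit{Constant stepsize}: for $0<\rho<2/L$,
\begin{equation}\label{e:old1}
\frac1M\sum_{m=0}^{M-1}\E\|\nabla\Psi(\s_m)\|^2\le
\frac{\E\Psi(\s_0)}{(\rho-\frac12\rho^2L)M}
+\frac{G\err(1+\rho L)+\rho L(\mathcal L_\Psi^2\delta^2+\mathcal L_D^2\sigma^2/\tilde N)}{1-\frac12\rho L}.
\end{equation}

(ii) \textit{Decaying stepsize}: let $\rho_m=\rho_0/(m+1)$ and $A_M=\sum_{m=0}^{M-1}1/(m+1)$. Draw an index $R\in\{0,\dots,M-1\}$, independently of the run, with $\Pr(R=m)=1/(A_M(m+1))$. Then
\begin{equation}\label{e:old2}
\limsup_{M\to\infty}\E\|\nabla\Psi(\s_R)\|^2\le G\err.
\end{equation}

\subsection{A Review on the Standard Descent Argument}

Write $\bm e_m=\g_m-\nabla\Psi(\s_m)$. The standard argument applies smoothness to the step $\s_{m+1}=\s_m-\rho_m\g_m$ and expands the square:
\[
\Psi(\s_{m+1})\le\Psi(\s_m)-(\rho_m-\tfrac12\rho_m^2L)\|\nabla\Psi(\s_m)\|^2
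-\rho_m(1-\rho_mL)\nabla\Psi(\s_m)^T\bm e_m+\tfrac12\rho_m^2L\|\bm e_m\|^2 .
\]
Each of the last two terms needs an estimate. Accordingly, \cite{source} bounds two moments of $\bm e_m$ to obtain (\ref{e:old1}). It then repeats the descent argument, with a bound on $\|\g_m\|$, to obtain (\ref{e:old2}).

The shortest version of this argument known to us is that of Ajalloeian and Stich \cite[Lemmas 2 and 3]{as}. They split $\bm e_m$ into a bias and a centered noise, assume a bound on the square of each, and take stepsizes at most $1/L$. Their bound is quadratic in the bias, and is therefore sharper than (\ref{e:old1}) for small errors. As stated, it does not cover $1/L<\rho<2/L$, and applying it to SBA still requires both a bias estimate and a variance estimate.

\subsection{Other Related Work}

The telescoping scheme with a random output index and stepsizes below $2/L$ is that of Ghadimi and Lan \cite{gl}; see \cite{glz} for its constrained form. Berahas, Cao and Scheinberg \cite{bcs} survey inexact oracles, treating the stochastic case under second-moment bounds. Z.~Liu \cite{zliu} treats unbiased noise with a moment of order $p\in(1,2]$.

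For bilevel problems, Khanduri et al.\ \cite{khanduri} study the implicit gradient under linear lower-level constraints. Giovannelli, Kent and Vicente \cite[Lemma 3.2]{gkv} divide the hypergradient error into a solver part and a sampling part. That division is used in \cite{source} and is kept here. El Khoury et al.\ \cite{elk} analyze projected steps of size at most $1/L$ in terms of the expected uniform error of the hypergradient.

Comparing a perturbed step with an exact one is an old device, found for instance in the analysis of inexact proximal methods \cite{hamadouche}. Likewise, \cite{deng} uses Lipschitz continuity of the objective to pass between an iterate and an auxiliary point. No novelty is claimed for either device. We have not seen them used to prove (\ref{e:old1}) or (\ref{e:old2}).

\subsection{Contributions of this Work}

The bounded gradient assumed in \cite{source} makes $\Psi$ itself $G$-Lipschitz. Hence, with the exact step $\bm u_m=\s_m-\rho_m\nabla\Psi(\s_m)$,
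\begin{equation}\label{e:key}
\begin{split}
\Psi(\s_{m+1})&\le\Psi(\bm u_m)+\rho_mG\|\bm e_m\|\\
&\le\Psi(\s_m)-(\rho_m-\tfrac12\rho_m^2L)\|\nabla\Psi(\s_m)\|^2+\rho_mG\|\bm e_m\|.
\end{split}
\end{equation}
The proof consists of summing (\ref{e:key}) and showing that $\E\|\bm e_m\|\le\err$. This has the following consequences.

$\bullet$ The cross term, the second-moment estimate, the bound on $\|\g_m\|$ and the second descent argument are all dispensed with. The last numerator in (\ref{e:old1}) shrinks to $G\err$.

$\bullet$ The estimate of $\E\|\bm e_m\|$ needs no perturbation analysis of Lagrange multipliers. Once they are eliminated, the constraints enter through an orthogonal projector, whose norm is at most one.

$\bullet$ The same proof covers the projection onto the feasible sensor region, which is part of the algorithm but is left out of the analysis in \cite{source}.

\vspace{8pt}
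Section \ref{s:setup} recalls the problem, and Section \ref{s:alg} states the algorithm, the assumptions and the results. Section \ref{s:ex} contains three examples concerning the formulation of the theorem, and Section \ref{s:end} concludes. The proof of the theorem is in Appendix I. Appendix II treats the projection and verifies the standard hypergradient formula.

\section{Problem Setup: Bilevel Sensor Allocation}\label{s:setup}

The locations of $n$ sensors form a vector $\s$ in a closed convex set $\Omega^s\subseteq\mathbb R^{2n}$. A scenario $\xi$ consists of the true emission rates $\bt^\xi\in\mathbb R^{N_p}$, a wind vector $\bm\beta$ and an observation noise $\bm\epsilon$. Its distribution, which may be an empirical one, does not depend on $\s$. The sensors record $\bm\Phi=\mathcal F(\bm\beta,\s)\bt^\xi+\bm\epsilon$. The lower-level solution and the upper-level objective are
\[
\bt^*=\mathop{\rm argmin}_{\bt\ge\bm0}\big\{\tfrac12\bt^T\bC\bt+\bm d^T\bt\big\},
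\qquad
\Psi(\s)=\E_\xi\|\bt^*-\bt^\xi\|^2\ge0,
\]
where $\bC=\sigma_\epsilon^{-2}\mathcal F^T\mathcal F+\lambda_1\bm I$ and $\bm d=\lambda_2\bm1-\sigma_\epsilon^{-2}\mathcal F^T\bm\Phi$. Dependence on $(\s,\xi)$ is suppressed. All that is used of this model is that $\bC$ is symmetric positive definite and that $\bC$ and $\bm d$ are continuously differentiable in $\s$. Norms are Euclidean for vectors and spectral for matrices.

\section{Algorithm and Performance Analysis}\label{s:alg}

\subsection{Computational Details of the Upper-Level Update}

Given $\bt\ge\bm0$, let $\bI$ consist of the rows of the identity matrix indexed by the constraints active at $\bt$. Define
\begin{equation}\label{e:def}
\begin{gathered}
\bm Q=\bI^T(\bI\bC^{-1}\bI^T)^{-1}\bI,\qquad
\bm P=\bC^{-1}-\bC^{-1}\bm Q\bC^{-1},\qquad
\bm B=\nabla_{\s}(\bC)\bt+\nabla_{\s}\bm d,\\
\bm J=-\bm P\bm B,\qquad \bm h=2\bm J^T(\bt-\bt^\xi),
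\end{gathered}
\end{equation}
with $\bm Q=\bm0$ if no constraint is active. The matrix $\bm J$ is the implicit Jacobian $\nabla_{\s}\bt$ used by SBA, with the formula for the derivative of the multipliers substituted in. A star indicates evaluation at $\bt^*$, and a hat indicates evaluation at the output $\hth$ of the lower-level solver. As in \cite{source}, the lower-level problem is taken to satisfy strict complementarity (for each $\s$, almost surely), so that the hypergradient is
\begin{equation}\label{e:hyper}
\nabla\Psi(\s)=\E_\xi\,\bm h^*.
\end{equation}
For completeness, (\ref{e:hyper}) is verified in Appendix II.

At iteration $m$, SBA draws $\tilde N$ fresh scenarios, solves their lower-level problems approximately at $\s_m$, and sets
\[
\g_m=\frac1{\tilde N}\sum_{i=1}^{\tilde N}\hat{\bm h}^{(i)},\qquad
\s_{m+1}=\mathbb P_{\Omega^s}(\s_m-\rho_m\g_m),
\]
where $\mathbb P_{\Omega^s}$ is the Euclidean projection. Expectation conditional on the history before this draw is written $\E_m$.

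\subsection{Convergence Analysis and Error Bounds}\label{s:conv}

The assumptions are those of \cite{source}, in the same order. Their constants are uniform over locations, scenarios and iterations.

\begin{assumption}[smoothness]\label{a:1}
$\nabla\Psi$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[lower-level accuracy]\label{a:2}
$\|\hth-\bt^*\|\le\delta$.
\end{assumption}

\begin{assumption}[bounded data]\label{a:3}
At $\bt=\hth$ and at $\bt=\bt^*$, and for every vector $\bm w$,
\[
\|\bt-\bt^\xi\|\le\mathcal C_\theta,\quad \|\bm J\|\le\mathcal C_{\nabla\theta},\quad
\|\bC^{-1}\|\le a,\quad\|\bm B\|\le b,\quad\|\nabla_{\s}(\bC)\bm w\|\le c\|\bm w\|.
\]
\end{assumption}

\begin{assumption}[active sets]\label{a:4}
$\|\hat{\bm Q}-\bm Q^*\|\le\mathcal L_C\delta$.
\end{assumption}

\begin{assumption}[sampling]\label{a:5}
$\|\g_m-\E_m\g_m\|\le\mathcal L_D\|D_m-\E_mD_m\|$. Here, given the history, $D_m$ is an average of $\tilde N$ independent normal vectors with covariance $\sigma^2\bm I_{n_{cov}}$.
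\end{assumption}

\begin{assumption}[bounded hypergradient]\label{a:6}
$\|\nabla\Psi\|\le G$.
\end{assumption}

The constants $a,b,c$ are called $\mathcal C_{\nabla_{\theta\theta}L}$, $\mathcal C_{\nabla_{\theta s}L}$, $\mathcal C_{\nabla_sC}$ in \cite{source}. That paper also assumes that the inexact hypergradient is bounded by $G$ and that $\E\|D_m-\E_mD_m\|^2\le\sigma^2/\tilde N$. Neither condition is needed below.

\begin{lemma}\label{l:1}
Under Assumptions \ref{a:2}--\ref{a:5}, $\E\|\g_m-\nabla\Psi(\s_m)\|\le\err$ for every $m$, where $\err$ is given by (\ref{e:err}) with
\begin{equation}\label{e:LPsi}
\mathcal L_\Psi=2\,\mathcal C_{\nabla\theta}+2\,\mathcal C_\theta\,(ac+a^2b\,\mathcal L_C).
\end{equation}
\end{lemma}

\begin{theorem}\label{t:1}
Let Assumptions \ref{a:1}--\ref{a:6} hold, and let $\Omega^s=\mathbb R^{2n}$.
\begin{itemize}
\item If $\rho_m=\rho\in(0,2/L)$, then for every $M\ge1$,
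\begin{equation}\label{e:new1}
\frac1M\sum_{m=0}^{M-1}\E\|\nabla\Psi(\s_m)\|^2\le
\frac{\E\Psi(\s_0)}{(\rho-\frac12\rho^2L)M}+\frac{G\err}{1-\frac12\rho L}.
\end{equation}
\item If $\rho_m=\rho_0/(m+1)$ with any $\rho_0>0$, then for every $M\ge1$,
\begin{equation}\label{e:new2}
\E\|\nabla\Psi(\s_R)\|^2\le G\err+\frac1{A_M}\Big(\frac{\E\Psi(\s_0)}{\rho_0}+\rho_0LG^2\Big).
\end{equation}
\end{itemize}
In particular, (\ref{e:old1}) and (\ref{e:old2}) hold.
\end{theorem}

Three points of comparison with the statement in \cite{source} should be recorded. Each is supported by an example in Section \ref{s:ex}.

$\bullet$ The statement there takes $\mathcal L_\Psi$ to be a constant determined by the assumptions, as (\ref{e:LPsi}) is. The appendix of \cite{source} arrives at the different value
\begin{equation}\label{e:LPsiold}
\mathcal C_{\nabla\theta}+\mathcal C_\theta\,a\,(c+a^2c+b\,\mathcal L_C).
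\end{equation}
That computation loses, among other things, the factor $2$ in $\bm h$, and (\ref{e:old2}) can fail with this value. The proof below works for any value of $\mathcal L_\Psi$ for which the conclusion of Lemma \ref{l:1} is true.

$\bullet$ The condition $\Omega^s=\mathbb R^{2n}$ is imposed in the proof given in \cite{source}. It cannot be dropped as long as stationarity is measured by $\nabla\Psi$.

$\bullet$ In \cite{source}, (\ref{e:old2}) is written with a limit. This limit need not exist, so it is read as an upper limit.

\vspace{8pt}
On a general $\Omega^s$, stationarity is measured by the usual gradient mapping.

\begin{proposition}\label{p:1}
Let Assumptions \ref{a:1}--\ref{a:6} hold on a closed convex set $\Omega^s$ containing $\s_0$. Then (\ref{e:new1}) and (\ref{e:new2}) hold with $\nabla\Psi(\s_m)$ replaced by
$\bm v_m=\rho_m^{-1}\big(\s_m-\mathbb P_{\Omega^s}(\s_m-\rho_m\nabla\Psi(\s_m))\big)$.
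\end{proposition}

\section{Illustrative Examples}\label{s:ex}

The examples play no part in the proofs. They share one artificial forward model with one source and a single scenario. Let $x$ be the first coordinate of $\s$, and take
\[
\mathcal F=\tfrac12(\cos x,\sin x,1)^T,\quad\theta^\xi=2,\quad\bm\epsilon=(0,2,4)^T,\quad
\sigma_\epsilon=\lambda_2=1,\quad\lambda_1=\tfrac12.
\]
Then $C=1$ and $d=-2-\sin x$, so $\theta^*=2+\sin x$, $\Psi=\sin^2x$ and $\Psi'=\sin2x$. Only the coordinate $x$ moves. Every solver below returns $\hat\theta>0$, so no constraint is active and $g_m=2(\hat\theta-2)\cos x_m$. The assumptions hold with $L=\mathcal C_\theta=2$, $G=\mathcal C_{\nabla\theta}=a=b=1$ and $c=\mathcal L_C=\mathcal L_D=0$.

\subsection{Example I: The Constant $\mathcal L_\Psi$}

Let $\delta=1/\sqrt2$, and let $\hat\theta$ be the point of $[\theta^*-\delta,\theta^*+\delta]$ nearest to $2$. Then $|\hat\theta-2|\le|\sin x|$, so the inexact hypergradient is also bounded by $G$. At $x_0=\pi/4$ we have $\hat\theta=2$. The iterates never move, and $\|\nabla\Psi(\s_m)\|^2=1$ for all $m$. The value (\ref{e:LPsiold}) equals $1$, and with it (\ref{e:old2}) would read $1\le1/\sqrt2$.

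\subsection{Example II: A Bounded Sensor Region}

Restrict $x$ to $[\pi/4,\pi/2]$, start at $x_0=\pi/4$, and solve the lower level exactly. Then $\delta$, and with it $\err$, can be taken arbitrarily small. Every step is projected back to $\pi/4$, where $\|\nabla\Psi\|=1$. Thus (\ref{e:old2}) fails, whereas $\bm v_m=\bm0$.

\subsection{Example III: Non-Existence of the Limit}

Let $x_0=0$, $\rho_0=\delta=1/2$ and $\hat\theta=\theta^*-\sin t_m$, where $t_m\in\{0,\pi/6\}$. If $x_m\in[0,\pi/6]$, the mean value theorem gives
\[
x_{m+1}-t_m=\Big(1-\frac{\kappa_m}{m+1}\Big)(x_m-t_m)\quad\text{for some }\kappa_m\in[\tfrac34,1].
\]
So the iterates stay in $[0,\pi/6]$, and they approach $t$ if $t_m$ is held at $t$. Hold the two values in turn for sufficiently long periods. Since $A_M\to\infty$, the quantity $\E\|\nabla\Psi(\s_R)\|^2$ then has lower limit $0$ and upper limit $3/4$.

\section{Conclusions}\label{s:end}

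Under the assumptions of \cite{source}, an SBA step decreases the objective as much as an exact gradient step, up to $G$ times the distance between the two. This observation and one first-moment estimate give both parts of the convergence theorem, and their analogues for the projected iteration. Whether the assumptions hold for a particular dispersion model is a separate question, which is not addressed here.

\appendix

\section{Appendix I}

\subsection{Proof of Lemma \ref{l:1}}

With $\bm W=\bI\bC^{-1/2}$, definition (\ref{e:def}) reads
\[
\bm P=\bC^{-1/2}\big(\bm I-\bm W^T(\bm W\bm W^T)^{-1}\bm W\big)\bC^{-1/2}.
\]
The middle factor is an orthogonal projector (the identity if no constraint is active), so $\|\bm P\|\le a$. Also by (\ref{e:def}), in each scenario,
\begin{align*}
\hat{\bm J}-\bm J^*&=-\hat{\bm P}\,\nabla_{\s}(\bC)(\hth-\bt^*)+\bC^{-1}(\hat{\bm Q}-\bm Q^*)\bC^{-1}\bm B^*,\\
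\hat{\bm h}-\bm h^*&=2(\bm J^*)^T(\hth-\bt^*)+2(\hat{\bm J}-\bm J^*)^T(\hth-\bt^\xi).
\end{align*}
By Assumptions \ref{a:2}--\ref{a:4}, the first line has norm at most $(ac+a^2b\,\mathcal L_C)\delta$, so the second has norm at most $\mathcal L_\Psi\delta$. Averaging over the fresh scenarios and using (\ref{e:hyper}) gives $\|\E_m\g_m-\nabla\Psi(\s_m)\|\le\mathcal L_\Psi\delta$. Assumption \ref{a:5} and Jensen's inequality give $\E\|\g_m-\E_m\g_m\|\le\mathcal L_D\sigma\sqrt{n_{cov}/\tilde N}$. Adding the two bounds proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{t:1}}

Integrating $\nabla\Psi$ along a segment, we obtain from Assumptions \ref{a:6} and \ref{a:1}, respectively,
\begin{equation}\label{e:two}
\Psi(\bm y)\le\Psi(\bm x)+G\|\bm y-\bm x\|,\qquad
\Psi(\bm y)\le\Psi(\bm x)+\nabla\Psi(\bm x)^T(\bm y-\bm x)+\tfrac12L\|\bm y-\bm x\|^2.
\end{equation}
Let $\bm u_m=\s_m-\rho_m\nabla\Psi(\s_m)$, so that $\s_{m+1}-\bm u_m=-\rho_m\bm e_m$. Apply the first inequality with $(\bm x,\bm y)=(\bm u_m,\s_{m+1})$ and the second with $(\bm x,\bm y)=(\s_m,\bm u_m)$. This gives (\ref{e:key}). Sum it over $m<M$, use $\Psi(\s_M)\ge0$, and take expectations. By Lemma \ref{l:1},
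\begin{equation}\label{e:sum}
\sum_{m=0}^{M-1}(\rho_m-\tfrac12\rho_m^2L)\,\E\|\nabla\Psi(\s_m)\|^2\le\E\Psi(\s_0)+G\err\sum_{m=0}^{M-1}\rho_m.
\end{equation}

For $\rho_m=\rho$, dividing by $(\rho-\frac12\rho^2L)M>0$ gives (\ref{e:new1}), and hence (\ref{e:old1}).

For $\rho_m=\rho_0/(m+1)$, move the terms in $\rho_m^2$ to the right side, where they contribute at most $\frac12LG^2\sum_m\rho_m^2\le\rho_0^2LG^2$. Dividing by $\sum_{m<M}\rho_m=\rho_0A_M$ gives (\ref{e:new2}). Since $\E\Psi(\s_0)\le\mathcal C_\theta^2$ and $A_M\to\infty$, (\ref{e:old2}) follows. \hfill$\square$

\section{Appendix II}

\subsection{Proof of Proposition \ref{p:1}}

Projection onto a closed convex set is $1$-Lipschitz, and it satisfies $(\bm x-\mathbb P_{\Omega^s}\bm x)^T(\bm y-\mathbb P_{\Omega^s}\bm x)\le0$ for all $\bm y\in\Omega^s$. Let $\bm u_m=\s_m-\rho_m\bm v_m\in\Omega^s$ be the exact projected step. The first property gives $\|\s_{m+1}-\bm u_m\|\le\rho_m\|\bm e_m\|$. The second, with $\bm x=\s_m-\rho_m\nabla\Psi(\s_m)$ and $\bm y=\s_m$, gives $\|\bm v_m\|^2\le\nabla\Psi(\s_m)^T\bm v_m$, and hence $\|\bm v_m\|\le G$. Therefore (\ref{e:two}) yields (\ref{e:key}) with $\|\bm v_m\|^2$ in place of $\|\nabla\Psi(\s_m)\|^2$. The rest of the proof of Theorem \ref{t:1} is unchanged. \hfill$\square$

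\subsection{Verification of the Hypergradient Formula (\ref{e:hyper})}

This is the standard sensitivity computation on which the definition of SBA rests, together with a justification for differentiating under the expectation.

Fix $\s$ and a scenario with strict complementarity, and freeze the active rows $\bI$ of $\bt^*$. The linear system
\[
\bC\bt+\bm d=\bI^T\bar{\bm\eta},\qquad\bI\bt=\bm0
\]
has a unique solution $(\bt,\bar{\bm\eta})$, with $\bt=-\bm P\bm d$, and this solution is continuously differentiable in the sensor locations. Near $\s$, the multipliers $\bar{\bm\eta}$ and the inactive entries of $\bt$ remain positive. The KKT conditions therefore continue to hold, and $\bt=\bt^*$. Differentiating gives the same system with $\bm B^*$ in place of $\bm d$. Hence $\nabla_{\s}\bt^*=\bm J^*$, and the loss $\|\bt^*-\bt^\xi\|^2$ has gradient $\bm h^*$.

Now let $\bC'$, $\bm d'$ and $\bt^*+\bm w$ be the data and the minimizer at another location $\s'$. Optimality gives $(\bC\bt^*+\bm d)^T\bm w\ge0\ge(\bC'(\bt^*+\bm w)+\bm d')^T\bm w$. Subtracting, and using $\bm w^T\bC'\bm w\ge\|\bm w\|^2/a$, we get
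\[
\|\bm w\|\le a\,\|(\bC'-\bC)\bt^*+\bm d'-\bm d\|\le a\,(b+2c\,\mathcal C_\theta)\|\s'-\s\|.
\]
For the last step, integrate $\bm B$ along the segment from $\s$ to $\s'$ with $\bt^*$ held fixed, noting that $\bt^*$ lies within $2\mathcal C_\theta$ of the minimizer at every point of the segment. Since $\|\bt^*-\bt^\xi\|\le\mathcal C_\theta$, the loss is Lipschitz in $\s$, uniformly in $\xi$. Dominated convergence now gives (\ref{e:hyper}). \hfill$\square$

\end{document}
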